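# On Treating Calibration Residuals as Direct Gaussian Observations of the Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In frequentist calibration, a computer model is fitted by least squares and its residuals are passed to a nonparametric regression method, as though they were direct noisy observations of the discrepancy function. This paper determines how nearly that can be made true. We assume a fixed design of $n$ points, Gaussian errors of known variance, and a known simulator that is smooth in a fixed number of well-identified parameters. No smoothness in the inputs is needed. If the discrepancy stays below half the model's radius of curvature by a fixed margin, an explicit randomized correction brings the residuals within total variation distance $O(1/n)$ of direct observations. Every regression method then keeps its risk under bounded loss, up to $O(1/n)$. For curved models this order is locally minimax. At exactly half the radius the optimal order is $n^{-1/2}$. Beyond it the optimal distance does not vanish, although the parameters remain identifiable, and we determine it up to $o(1)$. Finally, any definition of the parameters that is correct for perfect models and permits such a correction uniformly must agree asymptotically with the least squares definition.

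## 1 Introduction

Calibration compares a simulator $\eta(x,\theta)$ with measurements of a physical reality $\zeta_0$ (Kennedy and O'Hagan, 2001). At design points $x_1,\dots,x_n$ one observes
$$
y_i=\zeta_0(x_i)+\varepsilon_i=\eta(x_i,\theta_0)+\delta_0(x_i)+\varepsilon_i ,
$$
where $\delta_0$ is the discrepancy function. Wong, Storlie and Lee (2017) and Tuo and Wu (2015, 2016) make this decomposition identifiable by letting $\theta_0$ minimize the $L_2$ distance between simulator and reality.

Wong et al. estimate the two components in turn. They compute the least squares estimate $\hat\theta$, and then smooth the residuals $y_i-\eta(x_i,\hat\theta)$. A main attraction of their proposal is that the user may choose any regression method for the second step. Their theory, however, covers penalized least squares only. A guarantee for another method would normally refer to the *direct observations* $\delta_0(x_i)+\varepsilon_i$, and the residuals do not have that distribution. We therefore ask whether direct observations of the discrepancy can be manufactured from calibration data, and how accurately. A positive answer justifies all second steps at once.

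Existing comparisons between residuals and direct observations use properties of the second step. This is so for Wong et al., for a recent study of kernel ridge regression on calibration residuals (arXiv:2612.50286), and for general two-stage theories based on orthogonal losses or stable smoothers (Foster and Syrgkanis, 2023; Kennedy, 2023). Le Cam's device of rounding $\hat\theta$ (see Le Cam and Yang, 2000) transfers rates in probability for arbitrary methods, but not risks or coverage probabilities.

The closest ideas come from goodness-of-fit testing. Durbin (1961) restored by randomization the noise that estimation removes. Johnson (2007) evaluated pivotal quantities at a posterior draw, and Barber and Janson (2022) randomly perturbed the estimator. These methods are designed for a correctly specified parametric model, whereas here the discrepancy is an unknown $n$-vector that need not be small. In another direction, Lou, Bresler and Pananjady (2025) transform a Gaussian observation into one with a nonlinearly transformed mean, at the price of a larger variance. Here the variance must be preserved.

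For a fixed design, Gaussian errors and a smooth, identifiable model, we obtain three results.

1. When the discrepancy is below half the radius of curvature of the model, by a fixed margin, corrected residuals are within $O(1/n)$ of direct observations in total variation.
2. For a curved model, the best possible distance has order $1/n$ below this threshold and order $n^{-1/2}$ at it, and does not vanish above it. With one parameter, no residual of the form $y_i-\eta(x_i,\tilde\theta)$ does better than $n^{-1/2}$, however $\tilde\theta$ is estimated or sampled.
3. Among definitions of $\theta_0$ that are correct for perfect models, only those asymptotically equivalent to least squares allow a uniformly vanishing distance.

Section 2 formulates the problem and describes the corrections. Section 3 states the results, Section 4 works out an example, and Section 5 discusses limitations. The proofs are in the Appendix.

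## 2 The Proposed Approach

### 2.1 A Formulation of the Problem

We identify a function of $x$ with its values at the design points and give $\mathbb R^n$ the inner product $\langle f,f'\rangle_n=n^{-1}\sum_i f_if_i'$. Adjoints are marked by an asterisk. Write $g_\theta=\eta(\cdot,\theta)$ for $\theta\in\Theta\subset\mathbb R^d$. For $\zeta\in\mathbb R^n$, put
$$
\theta(\zeta)=\operatorname*{argmin}_{\theta\in\Theta}\|\zeta-g_\theta\|_n^2,\qquad \pi(\zeta)=g_{\theta(\zeta)},\qquad \delta(\zeta)=\zeta-\pi(\zeta).
$$
Then $\theta_0=\theta(\zeta_0)$, $\delta_0=\delta(\zeta_0)$ and $\hat\theta=\theta(y)$. This is the definition of Wong et al., with the empirical distribution of the design as the weighting distribution.

Let the errors be independent $N(0,\sigma^2)$, let $\sigma_n=\sigma/\sqrt n$, and let $\mathsf N_f$ be the law of $f+\varepsilon$. A *rule* is a possibly randomized function $z$ of $y$ with values in $\mathbb R^n$. Its error at the reality $\zeta$ is the total variation distance
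$$
\operatorname{err}(z,\zeta)=\mathrm{TV}\big(\text{law of } z \text{ when } y\sim\mathsf N_\zeta,\ \mathsf N_{\delta(\zeta)}\big).
$$
The best error achievable near $\zeta_0$ is
$$
\Delta_n(M)=\inf_z\ \sup_{\|\zeta-\zeta_0\|_n\le M\sigma_n}\operatorname{err}(z,\zeta). \tag{1}
$$
This is a deficiency in the sense of Le Cam (1964). The rules competing in (1) may depend on $\zeta_0$, but those we propose do not.

If a limiting design distribution is used to define the parameter, with resulting value $\theta_0'$, the error at $\zeta_0$ changes by at most $\|g_{\theta_0'}-g_{\theta_0}\|_n/\sigma_n$.

### 2.2 A First-Order Correction

At $\theta(\zeta)$, let $G$ and $H$ be the first two derivatives of $g_\theta$, with components $G_j,H_{jk}\in\mathbb R^n$. Let $A$ and $T$ be the second and third derivatives of $\theta\mapsto\frac12\|\zeta-g_\theta\|_n^2$ there. Define
$$
W=G^*G,\qquad P=GA^{-1}G^*,\qquad R=I-P ,
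$$
and note that $A_{jk}=W_{jk}-\langle\delta(\zeta),H_{jk}\rangle_n$. Unless stated otherwise these objects are evaluated at $\zeta_0$. A hat means evaluation at $\zeta=y$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $A^{-1}W$, which are also the nonzero eigenvalues of $P$. Geometrically,
$$
\mu_j=\frac1{1-k_j\|\delta_0\|_n},
$$
where $k_1\ge\dots\ge k_d$ are the principal curvatures of the surface $\{g_\theta\}$ in the direction of $\delta_0$. We call $1/k_1$ the radius of curvature, taking it to be infinite if $k_1\le0$ or $\delta_0=0$. The identification condition $A\succ0$ of Wong et al. says that $\|\delta_0\|_n$ is smaller than this radius. The condition $\mu_1\le2$ says that it is at most half of it.

The derivative of $\pi$ is $P$, a classical fact (Abatzoglou, 1978). The raw residual is therefore approximately $\delta_0+R\varepsilon$. Along the $j$th eigenvector of $P$, the noise is multiplied by $1-\mu_j$. For a linear simulator it is removed altogether, and the raw residual has error near one. If $\mu_j\le2$, the missing fraction $2\mu_j-\mu_j^2$ of the variance can be put back. If $\mu_j>2$, there is already too much noise.

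Accordingly, put
$$
Q=GW^{-1/2},\qquad S=Q^*(2P-P^2)Q,\qquad h(t)=\Big\{\tfrac12\big(t+\sqrt{t^2+\sigma_n^2}\big)\Big\}^{1/2}.
$$
The function $h$ is a smoothed version of $\sqrt{t_+}$, and it is applied to symmetric matrices through their eigenvalues. Draw $\nu\sim N(0,I_d)$ independently of the data and set
$$
z^{(1)}=y-g_{\hat\theta}-\sigma_n\hat Q\,h(\hat S)\,\nu. \tag{2}
$$

### 2.3 A Second-Order Correction

When $\mu_1<2$, the bias and skewness left by (2) can also be removed. Define
$$
J=I-A^{-1}W,\qquad \Omega=(2A-W)^{-1},\qquad N=GA^{-1}\Omega^{-1/2},\qquad \Sigma=A^{-1}WA^{-1},
$$
the quadratic map
$$
q(v)=H(Jv,Jv)+2R\,H(v,Jv)-GA^{-1}T(\cdot,Jv,Jv),\qquad v\in\mathbb R^d,
$$
and the vector
$$
\ell=\sum_{j,k}\Sigma_{jk}H_{jk}+GA^{-1}\beta,\qquad 
\beta_i=\sum_{j,k}\big\{2(A^{-1})_{jk}\langle H_{ij},G_k\rangle_n-\Sigma_{jk}T_{ijk}\big\}.
$$
With $v=\hat\Omega^{1/2}\nu$, the second rule is
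$$
z^{(2)}=y-g_{\hat\theta}-\sigma_n\hat N\nu-\frac{\sigma_n^2}{2}\Big[\hat q(v)-\mathbb E\{\hat q(v)\mid y\}-\hat\ell\Big]. \tag{3}
$$

Either rule returns the raw residual if $\hat\theta$ is on the boundary or a matrix to be inverted is not positive definite. Given the fit and three derivatives of the simulator at $\hat\theta$, each takes $O(n)$ operations for fixed $d$.

## 3 Theoretical Results

The bounds are non-asymptotic. Positive constants $c$, $C$ and $M_0$ depend only on $\Theta$ and on the number $K\ge1$ in the following assumptions. In particular, they depend on neither $n$ nor the dimension of the input. We assume throughout that $\sigma_n\le c$.

**Assumption 1 (Errors).** The errors are independent $N(0,\sigma^2)$. The value $\sigma>0$ is known, except in Theorem 1(iii).

**Assumption 2 (Simulator).** $\Theta$ is a compact box in $\mathbb R^d$. The map $\theta\mapsto g_\theta$ is known. Its partial derivatives of orders $0,\dots,d+7$ are continuous and bounded by $K$ in $\|\cdot\|_n$.

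**Assumption 3 (Identification).** We have $\|\zeta_0\|_n\le K$ and $W\succeq I/K$. The point $\theta_0$ is at distance at least $1/K$ from the boundary of $\Theta$, and
$$
\|\zeta_0-g_\theta\|_n^2-\|\delta_0\|_n^2\ge|\theta-\theta_0|^2/K\qquad\text{for all }\theta\in\Theta .
$$

Two quantities enter the results. With $\Pi=QQ^*$ the orthogonal projection onto the tangent space, they are
$$
\kappa=\max_{|u|=1}\|(I-\Pi)H(u,u)\|_n,\qquad 
\tau=\mathrm{TV}\Big(N(0,I_d),\ N\big(0,\operatorname{diag}\max\{1,(\mu_j-1)^2\}\big)\Big).
$$
The first measures the curvature of the model, and can be positive even when $\delta_0=0$. The second vanishes exactly when $\mu_1\le2$.

**Theorem 1 (Accuracy of the corrections).** *Let Assumptions 1–3 hold.*

*(i) $\operatorname{err}(z^{(1)},\zeta_0)\le\tau+C\sigma_n$.*

*(ii) If $\mu_1\le2-1/K$, then $\operatorname{err}(z^{(2)},\zeta_0)\le C\sigma_n^2$.*

*(iii) Let the rules use a positive estimate $\sigma(1+\varrho)$ in place of $\sigma$, computed before $\nu$ is drawn. Then (i) holds with the extra term $C\,\mathbb E\min(1,|\varrho|)$. If the estimate is independent of $y$, then (ii) holds with the extra term $C(\mathbb E\varrho^2+|\mathbb E\varrho|)$.*

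**Theorem 2 (Lower bounds).** *Let Assumptions 1–3 hold.*

*(i) If $\kappa\ge C\sigma_n$, then $\Delta_n(M_0)\ge c\kappa^2\sigma_n^2$.*

*(ii) If $\mu_1=2$, then $\Delta_n(M_0)\ge c\sigma_n$.*

*(iii) If $1\le M\le\sigma_n^{-1/2}$, then $\Delta_n(M)\ge\tau-C(M^{-1}+M^2\sigma_n)$.*

*(iv) Let $d=1$ and $\kappa\ge1/K$. For any randomized estimate $\tilde\theta\in\Theta$, the rule $y-g_{\tilde\theta}$ has error at least $c\sigma_n$ at some $\zeta$ with $\|\zeta-\zeta_0\|_n\le M_0\sigma_n$.*

Part (i) has a geometric explanation. An accurate rule must preserve almost all information in the directions normal to the model. This forces $y-z$ to lie almost on the tangent plane at the true parameter. The rule cannot tell apart parameters at distance $\sigma_n$, and three such tangent planes of a curved surface have no nearby common point. The bound is reminiscent of the information loss in Efron (1975).

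Part (iii) localizes the classical comparison of Gaussian shift experiments (Hansen and Torgersen, 1974; Torgersen, 1991). Theorem 1(i) shows that the local value is attained without knowledge of $\zeta_0$, even though $\zeta_0$ need not be consistently estimable.

**Theorem 3 (Uniqueness of the least squares definition).** *Let Assumptions 1–3 hold. Let $\vartheta$ be any map from the segment $\{g_{\theta_0}+t\delta_0:0\le t\le1\}$ into $\Theta$ with $\vartheta(g_{\theta_0})=\theta_0$. Suppose that, for every $\zeta$ on the segment, the law of one and the same rule is within $\Delta$ of $\mathsf N_{\zeta-g_{\vartheta(\zeta)}}$ in total variation. Then*
$$
|\vartheta(\zeta_0)-\theta_0|^2\le C(\Delta+\sigma_n).
$$

No continuity of $\vartheta$ is assumed. The theorem applies, for example, to the reweighted definitions mentioned by Wong et al. and to Sobolev calibration (Zhang and Wang, 2024). Whenever such a definition stays away from $\theta_0$, direct observations of its discrepancy cannot be manufactured uniformly along the segment.

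**Corollary 1 (Three regimes).** *Let $n\to\infty$ with $\sigma$, $K$ and $\Theta$ fixed. Suppose that Assumptions 1–3 hold and $\kappa\ge1/K$. For each fixed $M\ge M_0$,*
$$
\Delta_n(M)\asymp n^{-1}\quad\text{if }\mu_1\le2-1/K,\qquad\qquad \Delta_n(M)\asymp n^{-1/2}\quad\text{if }\mu_1=2 .
$$
*In all cases $\Delta_n(n^{1/6})=\tau+O(n^{-1/6})$, and $\tau\ge c$ if $\mu_1\ge2+1/K$.*

**Corollary 2 (Arbitrary second step).** *Let the conditions of Theorem 1(ii) hold. For any measurable, possibly randomized method $\mathcal A$ and any loss $\mathcal L$ with values in $[0,1]$,*
$$
\big|\mathbb E\,\mathcal L\{\mathcal A(z^{(2)}),\delta_0\}-\mathbb E\,\mathcal L\{\mathcal A(\delta_0+\varepsilon),\delta_0\}\big|\le C\sigma^2/n .
$$
*If $\mathcal A$ returns estimates of norm at most $K$, then the nonrandomized estimate $\hat\delta=\mathbb E\{\mathcal A(z^{(2)})\mid y\}$ satisfies*
$$
\mathbb E\|\hat\delta-\delta_0\|_n^2\le\mathbb E\|\mathcal A(\delta_0+\varepsilon)-\delta_0\|_n^2+C\sigma^2/n .
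$$

The method $\mathcal A$ may include its own tuning and resampling. Indicator losses show that any test keeps its level and power, and any confidence band its coverage, up to $C\sigma^2/n$.

## 4 Application to a Phase Calibration Model

Let $x_i=i/n$ with $n\ge3$, and consider
$$
\eta(x,\theta)=\sqrt2\cos(2\pi x-\theta),\qquad\theta\in[-1,1].
$$
This simulator has an adjustable phase but a fixed amplitude. Let the reality be $ag_0$ with $a>0$, plus any vector of bounded norm orthogonal to $\cos2\pi x$ and $\sin2\pi x$. Then
$$
\theta_0=0,\qquad W=\kappa=1,\qquad A=a,\qquad \mu_1=1/a .
$$
The phase is identifiable for every $a>0$, but the threshold of Corollary 1 lies at $a=1/2$.

For $a>1/2$, put $\hat a=\langle y,g_{\hat\theta}\rangle_n$. Rule (3) becomes
$$
z^{(2)}=y-g_{\hat\theta}-\sigma_n\frac{\sqrt{2\hat a-1}}{\hat a}\,\nu\,\hat G+\frac{\sigma_n^2}{2\hat a^2}\Big\{\frac{(\hat a-1)(3\hat a-1)}{2\hat a-1}(\nu^2-1)-1\Big\}g_{\hat\theta}.
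$$
Its error has the optimal order $1/n$. By Theorem 2(iv), residuals computed at a posterior or bootstrap draw of the phase cannot do better than $n^{-1/2}$ locally uniformly, even around a perfect model.

For $a=1/2$ the optimal order is $n^{-1/2}$. For $a=1/4$ the optimal error tends to $\mathrm{TV}\{N(0,1),N(0,9)\}\approx0.48$. Thus, once the simulator overstates the amplitude by more than a factor of two, no processing of the data can imitate direct observations of the discrepancy.

## 5 Concluding Remarks

Under our assumptions, the two-step approach can be given a guarantee that covers every second step, at an additive cost of order $1/n$. The guarantee needs the least squares definition of the parameter and the condition $2A\succ W$, which is stronger than identifiability. The matrix $2\hat A-\hat W$ is available from the fit and can serve as a diagnostic.

We do not claim that added noise improves any particular smoother. Its purpose is to make existing results for that smoother applicable. The reduction also passes on a method's defects, such as the undercoverage of a band that ignores smoothing bias.

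Our error assumption is narrower than the sub-Gaussian assumption of Wong et al., and the proofs use normality essentially. Like their theory, ours treats the simulator as known. Non-Gaussian errors and emulated simulators are not covered.

## Appendix: Technical Details

We drop the subscript $n$ from norms and inner products. Under $\zeta_0$ we have $y=\zeta_0+\sigma_ne$, where $e$ is standard normal for this inner product. The error $\sigma_ne$ is not small in norm, so we first find a weaker norm that controls the fit.

### A.1 Two Lemmas

Let $\mathcal H$ be the $L_2$ Sobolev space of order $d+7$ on $\Theta$, which embeds continuously in $C^7(\Theta)$. Define $L:\mathbb R^n\to\mathcal H$ by $(Lf)(\theta)=\langle f,g_\theta\rangle$. Its Hilbert–Schmidt norm satisfies
$$
\|L\|_{\rm HS}^2=\sum_{|\alpha|\le d+7}\int_\Theta\|\partial^\alpha g_\theta\|^2\,d\theta\le C .
$$
Consequently each moment of $\|Le\|$ is bounded independently of $n$.

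**Lemma 1 (The least squares map).** *There is a constant $\rho>0$ for which the following hold.*

*(a) Let $\psi=L(\zeta-\zeta_0)$ and $\|\psi\|<\rho$. Then $\theta(\zeta)$ is unique, and it is the only stationary point of the criterion in a fixed ball about $\theta_0$. The objects $\theta,\pi,G,H,W,A,T$ at $\zeta$ depend only on $\psi$. They extend to $C^3$ functions on $\{\|\psi\|<\rho\}$ with derivatives bounded by $C$, and $A,W\succeq cI$ there.*

*(b) If $\|\zeta-\zeta_0\|\le c$, then $\zeta$ satisfies Assumption 3 with $C$ in place of $K$.*

*(c) At each $\zeta$ in (a), $D\pi=P$. Writing $\bar f=A^{-1}G^*f$, the form $\Psi(f_1,f_2,f_3)=\langle f_1,D^2\pi(f_2,f_3)\rangle$ equals*
$$
\langle f_1,H(\bar f_2,\bar f_3)\rangle+\langle f_2,H(\bar f_1,\bar f_3)\rangle+\langle f_3,H(\bar f_1,\bar f_2)\rangle-T(\bar f_1,\bar f_2,\bar f_3). \tag{4}
$$
*In particular $\Psi$ is symmetric, and for every $\lambda\in\mathbb R^n$,*
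$$
\mathbb E\,D^2\pi(e,e)=\ell,\qquad \Psi(\lambda,R\lambda,R\lambda)=\langle\lambda,q(\bar\lambda)\rangle . \tag{5}
$$

*Proof.* Up to a term free of $\theta$, half the criterion is
$$
\mathcal M_\psi(\theta)=\tfrac12\|\zeta_0-g_\theta\|^2-\psi(\theta).
$$
Assumption 3 gives $A\succeq I/K$ at $\zeta_0$. Hence, for small $\psi$, the Hessian of $\mathcal M_\psi$ is at least $I/(2K)$ on a fixed open ball about $\theta_0$. Outside that ball, Assumption 3 gives $\mathcal M_\psi(\theta)-\mathcal M_\psi(\theta_0)\ge c$ for small $\psi$. So the minimizer is the unique stationary point in the ball, it lies within $C\|\psi\|$ of $\theta_0$, and $\mathcal M_\psi$ grows quadratically away from it. This proves (b).

For $|\alpha|\le3$, the map $(\psi,\theta)\mapsto\partial^\alpha\mathcal M_\psi(\theta)$ is $C^3$ with bounded derivatives. The implicit function theorem now gives (a).

For (c), differentiate $G^*(\zeta-g_{\theta(\zeta)})=0$ to obtain $A\,D\theta(f)=G^*f$. The derivative of $A$ in direction $f'$ is $T(\cdot,\cdot,\bar f')-\langle f',H\rangle$. A second differentiation therefore gives
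$$
A\,D^2\theta(f,f')=\langle f,H(\cdot,\bar f')\rangle+\langle f',H(\cdot,\bar f)\rangle-T(\cdot,\bar f,\bar f').
$$
Since $D^2\pi(f,f')=H(\bar f,\bar f')+G\,D^2\theta(f,f')$, formula (4) follows.

The first identity in (5) uses $\mathbb E\bar e\bar e^\top=\Sigma$ and
$$
\mathbb E\{\langle e,H_{ij}\rangle\bar e_j\}=\sum_k(A^{-1})_{jk}\langle H_{ij},G_k\rangle .
$$
The second uses $R=R^*$ and $\overline{R\lambda}=J\bar\lambda$. ∎

For a $C^2$ map $V$ between Euclidean spaces, write
$$
[V]=|V|+|DV|+|D^2V|,
$$
with Hilbert–Schmidt norms. The next lemma uses Gaussian integration by parts in the manner of Malliavin calculus. Its constants do not depend on dimension.

**Lemma 2 (Perturbation of a normal vector).** *Let $\xi$ be a standard normal vector and let $\Gamma$ be linear with $\Gamma\Gamma^*\succeq I$. Let $V=V(\xi)$ be $C^2$, with $[V]$ of polynomial growth. Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. Then*
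$$
|\mathbb E\langle\nabla\phi(\Gamma\xi),V\rangle|\le(\mathbb E[V]^2)^{1/2}. \tag{6}
$$
*If also $|DV|\le1/2$ everywhere, then*
$$
\big|\mathbb E\phi(\Gamma\xi+V)-\mathbb E\phi(\Gamma\xi)-\mathbb E\langle\nabla\phi(\Gamma\xi),V\rangle\big|\le18\,(\mathbb E[V]^4)^{1/2}. \tag{7}
$$

*Proof.* The right inverse $\Gamma^+=\Gamma^*(\Gamma\Gamma^*)^{-1}$ has norm at most one. Replacing $V$ by $\Gamma^+V$ and $\phi$ by $\phi\circ\Gamma$, we may take $\Gamma=I$, with $\phi$ having bounded derivatives.

For a vector field $U$, put $\partial^*U=\langle\xi,U\rangle-\operatorname{div}U$. We use the standard relations (Nualart, 2006, Section 1.3)
$$
\mathbb E\langle\nabla\phi,U\rangle=\mathbb E(\phi\,\partial^*U),\qquad \mathbb E(\partial^*U)^2\le\mathbb E|U|^2+\mathbb E|DU|^2 . \tag{8}
$$
They give (6) at once.

Let $\gamma=(\mathbb E[V]^4)^{1/4}$. If $\gamma>1$, then (7) follows from (6), so assume $\gamma\le1$. Put $p=\partial^*V$. Since $\partial_ip=V_i+\partial^*(\partial_iV)$, relations (8) give $\|p\|_{L_2}\le\gamma$ and $\|\nabla p\|_{L_2}\le\sqrt2\gamma$.

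For $0\le t\le1$, let $U_t=(I+tDV)^{-1}V$. Then $|U_t|\le2[V]$ and $|U_t-V|\le2[V]^2$. Moreover
$$
DU_t-DV=-t(I+tDV)^{-1}\{(DV)^2+D^2V(\cdot,U_t)\}
$$
has norm at most $6[V]^2$. Hence $\|\partial^*U_t-p\|_{L_2}\le7\gamma^2$.

For $r=1$ or $r=p$, the chain rule and (8) give
$$
\frac{d}{dt}\mathbb E\{r\,\phi(\xi+tV)\}=\mathbb E\{\phi(\xi+tV)\,\partial^*(rU_t)\}.
$$
Taking $r=1$ shows that $\mathbb E\phi(\xi+V)-\mathbb E\phi(\xi)$ is within $7\gamma^2$ of $\int_0^1\mathbb E\{p\,\phi(\xi+tV)\}\,dt$. Taking $r=p$ shows that the integrand is within $11\gamma^2$ of $\mathbb E\{p\,\phi(\xi)\}$, because
$$
\mathbb E|\partial^*(pU_t)|=\mathbb E|p\,\partial^*U_t-\langle\nabla p,U_t\rangle|\le8\gamma^2+2\sqrt2\gamma^2 .
$$
Finally, $\mathbb E\{p\,\phi(\xi)\}=\mathbb E\langle\nabla\phi,V\rangle$. ∎

### A.2 Proof of Theorem 1

Let $\xi=(e,\nu)$ and $m=1+\|Le\|+|\nu|$. We compare $w=(z-\delta_0)/\sigma_n$ with a standard normal vector. It suffices to use test functions $\phi$ as in Lemma 2.

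Fix a smooth function $\omega$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define the cutoffs
$$
\omega_1=\omega(\sigma_n^{1/4}\|Le\|^2),\qquad\omega_2=\omega(\sigma_n^{1/4}|\nu|^2).
$$
They satisfy $[\omega_j]\le C$ and $|D\omega_j|\le C\sigma_n^{1/8}$. By Markov's inequality, both are locally equal to one outside an event of probability $O(\sigma_n^k)$, for every $k$. On the support of $\omega_1$, Lemma 1 applies to $y$. On the support of $\omega_1\omega_2$, we have $m\le C\sigma_n^{-1/8}$.

For a smooth map $\mathcal F$ on $\mathcal H$, the Hilbert–Schmidt norm of $D^k(\mathcal F\circ L)$ is at most $\|D^k\mathcal F\|\,\|L\|_{\rm HS}^k$. This converts the bounds of Lemma 1 into bounds on $[\,\cdot\,]$.

**Part (ii).** Here $2A-W\succeq A/K\succeq I/K^2$. At $\zeta_0$, and at all nearby $\zeta$,
$$
NN^*=GA^{-1}(2A-W)A^{-1}G^*=I-R^2. \tag{9}
$$
Thus $w^0=\Gamma\xi=Re-N\nu$ is exactly standard normal.

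By Lemma 1, $y-z^{(2)}$ is a $C^3$ function of $(\sigma_nLe,\sigma_n\nu,\sigma_n)$ near the origin, with bounded derivatives. On the support of $\omega_1\omega_2$, Taylor's theorem gives $w=w^0+V$, where
$$
[V]\le C\sigma_nm^2,\qquad[V-\sigma_nV_1]\le C\sigma_n^2m^3,
$$
$$
V_1=-\tfrac12D^2\pi(e,e)-DN(e)\nu-\tfrac12\big\{q(\Omega^{1/2}\nu)-\mathbb Eq(\Omega^{1/2}\nu)-\ell\big\}.
$$
The polynomial $V_1$ satisfies $[V_1]\le Cm^2$ everywhere.

The field $\omega_1\omega_2V$ has derivative of norm at most $1/2$ when $\sigma_n\le c$. Apply (7) to it, and apply (6) to $\omega_1\omega_2V-\sigma_nV_1$. The result is
$$
\mathbb E\phi(w)=\mathbb E\phi(w^0)+\sigma_n\mathbb E\langle\nabla\phi(w^0),V_1\rangle+O(\sigma_n^2). \tag{10}
$$

It remains to show that the middle term vanishes. Tilt the law of $\xi$ by $\exp\langle\lambda,w^0\rangle$. The covariance is unchanged, and the means of $e$, $\nu$ and $\Omega^{1/2}\nu$ become $R\lambda$, $-N^*\lambda$ and $-\bar\lambda$. By the first identity in (5), the terms in $\ell$ cancel, so the tilted mean of $\langle\lambda,V_1\rangle$ is
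$$
-\tfrac12\Psi(\lambda,R\lambda,R\lambda)+\langle\lambda,DN(R\lambda)N^*\lambda\rangle-\tfrac12\langle\lambda,q(\bar\lambda)\rangle. \tag{11}
$$
By (9), $|N^*\lambda|^2=\|\lambda\|^2-\|R\lambda\|^2$. Differentiating with respect to $\zeta$ in direction $f$ gives
$$
\langle\lambda,DN(f)N^*\lambda\rangle=\Psi(\lambda,R\lambda,f).
$$
With the second identity in (5), this shows that (11) is zero.

Hence $\mathbb E\{\exp\langle\lambda,w^0\rangle\,\langle\lambda,V_1\rangle\}=0$ for all real $\lambda$, and by analyticity for imaginary $\lambda$. Fourier inversion of $\phi$ now shows that the middle term of (10) is zero.

**Part (i).** Now let $w^0=\Gamma\xi=Re-Qh(S)\nu$. Its covariance is the identity on the normal space. On the tangent space its eigenvalues are
$$
(1-\mu_j)^2+h^2(2\mu_j-\mu_j^2).
$$
Since $0\le h^2(t)-t_+\le\sigma_n/2$, we have $\Gamma\Gamma^*\succeq I$, and $w^0$ is within $\tau+C\sigma_n$ of standard normal.

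For $k=1,2$, scaling gives $|h^{(k)}|\le C\sigma_n^{1/2-k}$ and $|(h^2)^{(k)}|\le C\sigma_n^{1-k}$. By the divided difference formulas for matrix functions (Bhatia, 1997, Section V.3), the induced maps on symmetric $d\times d$ matrices obey the same bounds, up to a factor depending on $d$. On the support of $\omega_1$, we also have $|\hat S-S|\le C\sigma_nm$ and $|D^k\hat S|\le C\sigma_n^k$. Therefore $B=h(\hat S)-h(S)$ satisfies $[B]\le C\sigma_n^{1/2}m$, while
$$
Y=h(S)B+Bh(S)=h^2(\hat S)-h^2(S)-B^2\qquad\text{satisfies}\qquad[Y]\le C\sigma_nm^2 .
$$

We can write $w=w^0-QB\nu+V'$, where
$$
V'=-\sigma_n^{-1}\{\pi(y)-\pi(\zeta_0)-\sigma_nPe\}-(\hat Q-Q)h(\hat S)\nu,\qquad[V']\le C\sigma_nm^2 .
$$
The field $\omega_1\omega_2(V'-QB\nu)$ has derivative of norm at most $C\sigma_n^{1/4}\le1/2$. Applying (7), and then (6), gives
$$
\mathbb E\phi(w)=\mathbb E\phi(w^0)-\mathbb E\langle\nabla\phi(w^0),\omega_1QB\nu\rangle+O(\sigma_n).
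$$
The matrix $\omega_1B$ depends on $e$ only. Integration by parts in $\nu$, together with symmetry of the Hessian, yields
$$
-\mathbb E\langle\nabla\phi(w^0),\omega_1QB\nu\rangle=\tfrac12\,\mathbb E\operatorname{tr}\{Q^*D^2\phi(w^0)Q\;\omega_1Y\}.
$$
Each of the $d^2$ entries of $Q^*D^2\phi(w^0)Q$ is a second derivative of $\phi(\Gamma\xi)$ along columns of $\Gamma^+Q$. These are fixed vectors of length at most one. Two integrations by parts along them bound the right side by $C(\mathbb E[\omega_1Y]^2)^{1/2}\le C\sigma_n$.

**Part (iii).** The derivative of $\log h^2(t)$ with respect to $\log\sigma_n$ is $1-t/\sqrt{t^2+\sigma_n^2}$, which lies in $[0,2]$. Given the data and the estimate, the two versions of $z^{(1)}$ are therefore normal on the same $d$-dimensional plane. They have the same mean and principal axes, and their variance ratios lie between $1$ and $(1+\varrho)^4$. Their distance is at most $C\min(1,|\varrho|)$.

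For $z^{(2)}$, discard the event $|\varrho|>c$, which has probability at most $C\,\mathbb E\varrho^2$, and condition on $\varrho$. In the proof of (ii) we now have
$$
[V]\le C(\sigma_n+|\varrho|)m^2,\qquad[V+\varrho N\nu-\sigma_nV_1]\le C\sigma_n(\sigma_n+|\varrho|)m^3 .
$$
The derivative of $\omega_1\omega_2\varrho N\nu$ is at most $C|\varrho|$, so Lemma 2 still applies. It gives
$$
\mathbb E\{\phi(w)\mid\varrho\}=\mathbb E\phi(w^0)-\varrho\,\mathbb E\langle\nabla\phi(w^0),N\nu\rangle+O(\sigma_n^2+\varrho^2).
$$
The coefficient of $\varrho$ is bounded, by (6). Averaging over $|\varrho|\le c$ and using $|\mathbb E\varrho1_{|\varrho|\le c}|\le|\mathbb E\varrho|+C\,\mathbb E\varrho^2$ completes the proof. ∎

### A.3 Proof of Theorem 2

Fix a rule $z$ and let $\Delta$ be the supremum of its error over the ball concerned. The constant $M_0$ is chosen so that the ball contains all realities used in (i), (ii) and (iv). In those parts we may assume $\Delta\le1/8$.

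**Part (i).** Let $u$ attain the maximum defining $\kappa$. Put $g(t)=g_{\theta_0+tu}$, and let $\Pi_t$ be the projection onto the tangent space at $\theta_0+tu$. Define
$$
f_0=\frac{(I-\Pi_0)H(u,u)}{\kappa},\qquad f_t=\frac{(I-\Pi_t)f_0}{\|(I-\Pi_t)f_0\|},\qquad\zeta_t=g(t)+(I-\Pi_t)\delta_0 .
$$
For $|t|\le c$, these have two derivatives bounded by $C$. We use $t\in\{-\sigma_n,0,\sigma_n\}$.

The point $\theta_0+tu$ is stationary for both $\zeta_t$ and $\zeta_t+\sigma_nf_t$. By Lemma 1(a) it is the calibration parameter of both, so their discrepancies differ by exactly $\sigma_nf_t$. Put
$$
a_t=\frac{\langle f_t,y-\zeta_t\rangle}{\sigma_n},\qquad b_t=\frac{\langle f_t,z-\delta(\zeta_t)\rangle}{\sigma_n},\qquad\Lambda(a)=\frac1{1+\exp(\frac12-a)} .
$$

*Step 1: the rule nearly preserves normal coordinates.* Let $\iota$ be a fair Bernoulli variable and let the reality be $\zeta_t+\iota\sigma_nf_t$. The posterior mean of $\iota$ given $(y,z)$ is $\Lambda(a_t)$. Given $\iota$, the variable $a_t$ is $N(\iota,1)$, and $b_t$ is within $\Delta$ of that law. Hence
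$$
\mathbb E\{\Lambda(a_t)-\Lambda(b_t)\}^2=\mathbb E\{\iota-\Lambda(b_t)\}^2-\mathbb E\{\iota-\Lambda(a_t)\}^2\le\Delta .
$$
Under $\zeta_t$ alone, the left side is at most $2\Delta$. Since $\|\zeta_t-\zeta_0\|\le C\sigma_n$, the likelihood ratio between $\zeta_0$ and $\zeta_t$ has bounded second moment. The Cauchy–Schwarz inequality gives
$$
\mathbb E_{\zeta_0}|\Lambda(a_t)-\Lambda(b_t)|\le C\sqrt\Delta. \tag{12}
$$

*Step 2: it cannot preserve all three.* Write $\tilde g=y-z$, so that
$$
\sigma_n(a_t-b_t)=\langle f_t,\tilde g-g(t)\rangle. \tag{13}
$$
We have $\langle f_t,g'(t)\rangle=0$ and $\langle f_t,g''(t)\rangle=\kappa+O(|t|)$. Expanding $g(0)$ about $t$ gives
$$
\langle f_t,g(0)-g(t)\rangle=\kappa t^2/2+O(|t|^3).
$$
Let $f=f_{\sigma_n}-2f_0+f_{-\sigma_n}$, so that $\|f\|\le C\sigma_n^2$. The second difference of (13) over the three values of $t$ equals
$$
\kappa\sigma_n^2+O(\sigma_n^3)+\langle f,(y-\zeta_0)-(z-\delta_0)\rangle. \tag{14}
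$$

Let $\mathcal B$ be the event that the components of $y-\zeta_0$ and $z-\delta_0$ in the directions of $f_0$, $f_{\pm\sigma_n}$ and $f$ are all at most $3\sigma_n$ in absolute value. Under $\zeta_0$ it has probability at least $3/4$.

On $\mathcal B$, the last term of (14) is $O(\sigma_n^3)$. Also $|a_t|,|b_t|\le C$, so $|a_t-b_t|\le C|\Lambda(a_t)-\Lambda(b_t)|$. Thus, on $\mathcal B$,
$$
\kappa\sigma_n-C\sigma_n^2\le C\sum_t|\Lambda(a_t)-\Lambda(b_t)| .
$$
Taking expectations and using (12) gives $\kappa\sigma_n-C\sigma_n^2\le C\sqrt\Delta$, which proves (i).

**Part (ii).** Let $\Phi$ be the standard normal distribution function. We have $\mathrm{TV}(\mathsf N_f,\mathsf N_{f'})=2\Phi\{\|f-f'\|/(2\sigma_n)\}-1$, and applying a rule cannot increase total variation. Any two realities in the ball therefore satisfy
$$
\Phi\Big(\frac{\|\delta(\zeta)-\delta(\zeta')\|}{2\sigma_n}\Big)\le\Phi\Big(\frac{\|\zeta-\zeta'\|}{2\sigma_n}\Big)+\Delta. \tag{15}
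$$

Choose $u$ with $Wu=2Au$ and $\|Gu\|=1$. Let $C_0\ge1$ bound $D^2\pi$ near $\zeta_0$, and take
$$
\zeta=\zeta_0+C_0\sigma_n\delta_0,\qquad\zeta'=\zeta+\sigma_nGu .
$$
Then $\theta(\zeta)=\theta_0$ and $A(\zeta)u=\frac12(1-C_0\sigma_n)Wu$. So $Gu$ is an eigenvector of $P(\zeta)$ with eigenvalue $2/(1-C_0\sigma_n)\ge2+2C_0\sigma_n$. Taylor's theorem gives
$$
\|\delta(\zeta')-\delta(\zeta)\|\ge\sigma_n(1+2C_0\sigma_n)-C_0\sigma_n^2\ge\sigma_n(1+\sigma_n).
$$
Now (15) yields $\Delta\ge c\sigma_n$.

**Part (iii).** We may assume $\tau>0$. Let $o_1,\dots,o_k$ be orthonormal eigenvectors of $P$ for the eigenvalues exceeding $2$, and let $\mathsf D=\operatorname{diag}(1-\mu_1,\dots,1-\mu_k)$. Let $\mathcal E\subset\mathbb R^k$ be the set where the density of $N(0,I)$ exceeds that of $N(0,\mathsf D^2)$. This is a centered ellipsoid, and for $X\sim N(0,I_k)$,
$$
\tau=\Pr(X\in\mathcal E)-\Pr(\mathsf DX\in\mathcal E).
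$$

Consider the realities $\zeta_0+\sigma_n\sum_jt_jo_j$, and put $Z_j=\langle o_j,z-\delta_0\rangle/\sigma_n$. For $|t|\le M$, the discrepancy is $\delta_0+\sigma_n\sum_j(\mathsf Dt)_jo_j+O(M^2\sigma_n^2)$. Hence
$$
\Pr\nolimits_t(Z-\mathsf Dt\in\mathcal E)\ge\Pr(X\in\mathcal E)-\Delta-CM^2\sigma_n .
$$

Give $t$ the prior $N(0,MI)$, under which $\Pr(|t|>M)\le d/M$. The posterior given $(y,z)$ is normal with covariance $M(1+M)^{-1}I$. Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. The prior average of the left side is therefore at most
$$
\Pr\big(\sqrt{M/(1+M)}\,\mathsf DX\in\mathcal E\big)\le\Pr(\mathsf DX\in\mathcal E)+C/M .
$$
Comparing the two bounds proves (iii).

**Part (iv).** Use the notation of (i), with $u=1$ and $\tilde g=g_{\tilde\theta}$. Put
$$
r_t=\tilde g-g(t)=(y-\zeta_t)-\{z-\delta(\zeta_t)\}.
$$
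Then
$$
\|r_t\|^2=(Lr_t)(\tilde\theta)-(Lr_t)(\theta_0+t)\le C\|Lr_t\|,
$$
and $|\tilde\theta-\theta_0-t|^2\le C\|r_t\|$ by Lemma 1(b). So, for any fixed small $c_1$, Markov's inequality shows that the event $|\tilde\theta-\theta_0|\le c_1$ has probability at least $1-\Delta-C\sigma_n^2$ under $\zeta_t$. On that event, (13) and Taylor's theorem give
$$
a_t-b_t\ge c\,|\tilde\theta-\theta_0-t|^2/\sigma_n\ge0 .
$$

Under $\zeta_0$, this event and $\mathcal B$ occur together with probability at least $1/2$. Therefore, for one of $t=0$ and $t=\sigma_n$, they occur together with $|\tilde\theta-\theta_0-t|\ge\sigma_n/2$ with probability at least $1/4$. On this smaller event, $\Lambda(a_t)-\Lambda(b_t)\ge c\sigma_n$. By the Cauchy–Schwarz inequality, its probability under $\zeta_t$ is at least $c$. Consequently
$$
\Delta\ge\mathbb E_{\zeta_t}\{\Lambda(a_t)-\Lambda(b_t)\}\ge c\sigma_n-\Delta-C\sigma_n^2 ,
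$$
which proves (iv). ∎

### A.4 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Since $\Theta$ is bounded, we may assume $\Delta\le1/4$. Divide the segment into at most $1+\|\delta_0\|/\sigma_n$ pieces of length at most $\sigma_n$. Inequality (15) holds with $\zeta-g_{\vartheta(\zeta)}$ in place of $\delta(\zeta)$. Across each piece, this vector therefore changes by at most
$$
2\sigma_n\Phi^{-1}\{\Phi(1/2)+\Delta\}\le\sigma_n(1+C\Delta).
$$
It vanishes at $g_{\theta_0}$, so
$$
\|\zeta_0-g_{\vartheta(\zeta_0)}\|\le(1+C\Delta)(\|\delta_0\|+\sigma_n).
$$
Square this inequality and apply Assumption 3. ∎

*Proof of Corollary 1.* The lower bounds are those of Theorem 2. By Lemma 1, Theorem 1 applies throughout a fixed ball about $\zeta_0$, with a larger $K$. The $\mu_j$, and hence $\tau$, are Lipschitz functions of $\zeta$ on that ball. Rule (3) gives the upper bound of order $1/n$. Rule (2) gives $\Delta_n(M)\le\tau+C(1+M)\sigma_n$, which covers the other cases. If $\mu_1\ge2+1/K$, comparing first coordinates in the definition of $\tau$ gives $\tau\ge c$. ∎

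*Proof of Corollary 2.* The first statement is Theorem 1(ii) applied to a bounded function. For the second, $\|\mathcal A-\delta_0\|^2$ is bounded by $9K^2$. Apply the first statement to this loss, rescaled, and use Jensen's inequality. ∎
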